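# A SHORT PROOF OF THE HE–WANG CONSISTENCY AND CONTINUITY THEOREM FOR THE MINIMUM VOLUME ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Wang (1996) showed that the minimum volume ellipsoid is strongly consistent, and continuous as a functional, at an elliptic density for which the optimal ellipsoid is unique and every dilation of it has strictly larger probability. We give a short proof that needs no eigenvalue bounds and no uniform law of large numbers. When ellipsoids are written as $\{x:\|Mx-b\|\le1\}$ with singular $M$ allowed, the coverage constraint by itself defines a compact set. One lemma to this effect yields existence, continuity and consistency. Under the same two conditions, the proof applies to any density and to any sequence of distributions converging weakly to it.

*Key words and phrases:* Compactness, minimum volume ellipsoid, multivariate location and scatter, strong consistency, weak continuity.

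## 1. Introduction

High breakdown estimates of location and scatter are used to detect outliers and to judge whether a classical multivariate analysis can be relied on. Either use presumes that the estimate approaches its target as the sample grows, and that it moves little when the model is slightly wrong. For the minimum volume ellipsoid (MVE) of Rousseeuw (1985), consistency goes back to Davies (1987). Davies (1992) obtained Hölder continuity and the rate $n^{-1/3}$ at elliptic densities with a nonincreasing, suitably smooth radial function. He and Wang (1996, Theorem 2.2) established continuity and strong consistency without monotonicity, and used them to support their cross-checking method. See also He and Wang (1997) on the qualitative robustness of related estimators.

The usual proofs of such results have two technical parts. The first confines the solutions to a compact set. Following Lopuhaä (1989), one bounds the smallest eigenvalue of the scatter matrix through the probabilities of thin strips, then the largest eigenvalue through the determinant, and finally the center through tightness. Lemma 1 of Lopuhaä, Gares and Ruiz-Gazen (2022) is a recent version. Their existence results include the MVE, but their continuity theorem requires a continuous loss function and so excludes it. The second part is convergence of probabilities uniformly over ellipsoids, which comes from Vapnik–Chervonenkis theory or from Ranga Rao (1962). Cator and Lopuhaä (2012) use it in this way for the minimum covariance determinant. The proofs of He and Wang are in a technical report (He and Wang (1992)) that we have not seen, so our comparison is with the approach just described.

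In this article both parts are replaced by one lemma. In suitable coordinates, an unbounded sequence of ellipsoids satisfying the coverage constraint would force half of the probability onto a hyperplane. The MVE therefore maximizes a determinant over a compact set, and the rest is a statement about limit points.

The ingredients are familiar. The coordinates are those of the convex program for the smallest ellipsoid covering a given set (Boyd and Vandenberghe (2004, Section 8.4)). Dividing an unbounded sequence by its norm is a standard device, and identifying limit points by uniqueness is the plan of the earlier proofs. Our contribution is to combine them so that the two technical parts become unnecessary. The results are stated in Section 2 and proved in Section 3.

## 2. Existence, Continuity and Consistency of MVE

We write $|S|$ for the determinant of a matrix and $\|\cdot\|$ for the $L_2$ norm. For $a\in R^p$ and a symmetric positive definite $S$, put
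$$E(a,S)=\{x:(x-a)'S^{-1}(x-a)\le1\}.$$
Let $P_G$ be the probability measure of a distribution $G$, and let $0<\alpha<1$. An *$\alpha$-MVE* of $G$ is any pair $(a,S)$ that minimizes $|S|$ subject to
$$P_G(E(a,S))\ge\alpha. \tag{2.1}$$
The functional $T(G)$ is any $\frac12$-MVE of $G$. The estimator $(t_n,C_n)$ is any $(h_n/n)$-MVE of the empirical distribution of $X_1,\dots,X_n$. We require only that $h_n/n\to1/2$, which includes the usual choices $[(n+1)/2]$ and $[(n+p+1)/2]$.

Weak convergence is denoted by $\Rightarrow$. The distance $d(F,G)$ used by Davies (1992) and by He and Wang is the infimum of all $\eta>0$ such that
$$P_F(E(a,S))\le P_G(E(a,(1+\eta)S))+\eta\quad\text{for all }(a,S), \tag{2.2}$$
and such that the same holds with $F$ and $G$ exchanged.

Throughout, the model $F$ has a Lebesgue density, $P=P_F$, and $(\mu,\Sigma)$ is a pair with $P(E(\mu,\Sigma))=1/2$. He and Wang treat the case of a density $|\Sigma|^{-1/2}g((x-\mu)'\Sigma^{-1}(x-\mu))$. We keep their labels for the following conditions.

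**Condition A.** *To each $\delta>0$ correspond $\gamma,\varepsilon>0$ such that $P(E(a,S))$ has supremum less than $1/2-\varepsilon$ over the pairs with $|S|\le(1+\gamma)^p|\Sigma|$ and $\max\{\|a-\mu\|,\|S-\Sigma\|\}>\delta$.*

**Condition B.** *Every pair $(a,S)\ne(\mu,\Sigma)$ with $P(E(a,S))=1/2$ has $|S|>|\Sigma|$.*

**Condition C.** *$P(E(\mu,r\Sigma))>1/2$ whenever $r>1$.*

He and Wang report that Conditions A and B are equivalent. We do not assume this fact, and it is recovered in Section 4.

We begin with existence, which needs none of the three conditions.

**Theorem 2.1.** *Let $F$ have a density, let $G_k\Rightarrow F$, and let $\alpha_k\to1/2$. Then $G_k$ has an $\alpha_k$-MVE for all large $k$.*

The solution need not be unique, but the next result holds however it is chosen.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume Condition C and either Condition A or Condition B. Then $T(F)=(\mu,\Sigma)$, and every sequence $(a_k,S_k)$ of $\alpha_k$-MVEs of $G_k$ converges to $(\mu,\Sigma)$.*

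Two special kinds of sequence give Theorems 2.1 and 2.2 of He and Wang (1996) in full.

**Theorem 2.3.** *Let $F$ have a density. Let $d(F,F_\varepsilon)<\varepsilon$ for each $\varepsilon>0$, and let $X_1,X_2,\dots$ be independent with distribution $F$.*

(1) *$T(F_\varepsilon)$ exists for all small $\varepsilon$. With probability one, $(t_n,C_n)$ exists for all large $n$.*

(2) *Assume Condition C and either Condition A or Condition B. Then, for every choice of solutions, $T(F_\varepsilon)\to T(F)$ as $\varepsilon\to0$, and $(t_n,C_n)\to(\mu,\Sigma)$ almost surely.*

## 3. Using the Inverse Square Root for the Proofs

Besides the ordinary strong law, we use three textbook facts (van der Vaart (1998, Chapter 2)).

- *Slutsky's theorem.* If $Y_k\Rightarrow Y$, the constants $\theta_k$ tend to $\theta$, and $\phi$ is continuous, then $\phi(\theta_k,Y_k)\Rightarrow\phi(\theta,Y)$.
- *The portmanteau theorem.* If $G_k\Rightarrow G$ and $D$ is closed, then $\limsup P_{G_k}(D)\le P_G(D)$. If also $P_G(\partial D)=0$, then $P_{G_k}(D)\to P_G(D)$.
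- *The Cramér–Wold device.* If $u'Y_k\Rightarrow u'Y$ for every unit vector $u$, then $Y_k\Rightarrow Y$.

Put $M=S^{-1/2}$ and $b=S^{-1/2}a$. Then
$$E(a,S)=\{x:\|Mx-b\|\le1\},\qquad |M|=|S|^{-1/2}.$$
Conversely, every positive definite $M$ and every $b$ arise from exactly one pair, $(a,S)=(M^{-1}b,M^{-2})$, which depends continuously on $(M,b)$.

Let $K(G,\alpha)$ be the set of all $(M,b)$ with $M$ symmetric and *nonnegative* definite such that
$$P_G\{x:\|Mx-b\|\le1\}\ge\alpha.$$
The singular matrices add cylinders and the whole space to the competition. These have $|M|=0$, so they never beat an ellipsoid when we maximize $|M|$.

**Lemma 3.1.** *Let $G_k\Rightarrow G$, $\alpha_k\to\alpha$ and $(M_k,b_k)\in K(G_k,\alpha_k)$.*

(1) *Every limit point of $(M_k,b_k)$ belongs to $K(G,\alpha)$.*

(2) *If every hyperplane has $P_G$-probability less than $\alpha$, the sequence is bounded.*

**Proof.** Let $Y_k$ and $Y$ have distributions $G_k$ and $G$. Suppose that $c_k>0$ and that $(c_kM_k,c_kb_k,c_k)\to(M,b,c)$ along a subsequence. Along it, Slutsky's theorem gives
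$$\|c_kM_kY_k-c_kb_k\|-c_k\ \Rightarrow\ \|MY-b\|-c .$$
The left side lies in $(-\infty,0]$ with probability at least $\alpha_k$. By the portmanteau theorem,
$$\Pr(\|MY-b\|\le c)\ge\alpha. \tag{3.1}$$
Taking $c_k=1$ proves (1).

If the sequence is unbounded, take $c_k=1/(\|M_k\|+\|b_k\|)$ along a subsequence on which $c_k\to0$ and $(c_kM_k,c_kb_k)$ converges. Then $c=0$ and $(M,b)\ne(0,0)$, so the set $\{x:Mx=b\}$ is empty or lies in a hyperplane. By (3.1) it has probability at least $\alpha$. This contradiction proves (2). ∎

Since $F$ has a density, both parts apply with $G=F$ and $\alpha=1/2$.

**Proof of Theorem 2.1.** Write $K_k=K(G_k,\alpha_k)$. Each $K_k$ is closed, by Lemma 3.1(1) with the distribution and the level held fixed. If infinitely many $K_k$ were unbounded, we could pick from each of these a point of norm greater than $k$, contrary to Lemma 3.1(2). So $K_k$ is compact for large $k$. It contains $(sI,0)$ for small $s>0$, because $\alpha_k<1$. Hence $|M|$ attains a positive maximum on $K_k$, and a maximizer is an $\alpha_k$-MVE. ∎

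**Proof of Theorem 2.2.** All that we need from Condition A or B is that
$$P(E(a,S))\ge1/2\ \text{ and }\ |S|\le|\Sigma|\quad\text{imply}\quad(a,S)=(\mu,\Sigma). \tag{3.2}$$
Condition A gives this at once on taking $\delta$ small. Under Condition B, the density lets us choose $0<s\le1$ with $P(E(a,sS))=1/2$. Then $|sS|\le|\Sigma|$ forces $(a,sS)=(\mu,\Sigma)$, and $|S|\le|\Sigma|$ forces $s=1$. In particular, (3.2) shows that $T(F)=(\mu,\Sigma)$.

Fix $r>1$. By the portmanteau theorem and Condition C,
$$P_{G_k}(E(\mu,r\Sigma))\to P(E(\mu,r\Sigma))>1/2.$$
So $(\mu,r\Sigma)$ satisfies the constraint (2.1) for $G_k$ and $\alpha_k$ when $k$ is large, and then $|S_k|\le r^p|\Sigma|$. As $r>1$ is arbitrary,
$$\limsup|S_k|\le|\Sigma|. \tag{3.3}$$

Let $(M_k,b_k)$ correspond to $(a_k,S_k)$. By Lemma 3.1, this sequence is bounded and each limit point $(M,b)$ lies in $K(F,1/2)$. By (3.3), $|M|\ge|\Sigma|^{-1/2}>0$. Thus $(M,b)$ represents an ellipsoid to which (3.2) applies, and so $(M,b)=(\Sigma^{-1/2},\Sigma^{-1/2}\mu)$. A bounded sequence with a single limit point converges. Therefore $(a_k,S_k)=(M_k^{-1}b_k,M_k^{-2})\to(\mu,\Sigma)$. ∎

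**Proof of Theorem 2.3.** By Theorems 2.1 and 2.2, we need only check weak convergence in the two cases.

By the strong law, with probability one the empirical distribution function converges to that of $F$ at all points with rational coordinates. By monotonicity and the continuity of $F$, it then converges everywhere. We apply the two theorems to each such sample sequence, with $\alpha_n=h_n/n$.

For the functional it suffices to consider $G_k=F_{\varepsilon_k}$, for an arbitrary sequence $\varepsilon_k\to0$. Then (2.2) holds for $G_k$ with some $\eta_k\to0$. Let $U$ be an open half-space and $D\subset U$ a closed ball. For large $k$ the dilation of $D$ in (2.2) still lies in $U$, so $\liminf P_{G_k}(U)\ge P(D)$. Since $U$ is an increasing union of closed balls,
$$\liminf P_{G_k}(U)\ge P(U).$$
Applying this to $\{u'x<s\}$ and $\{u'x>s\}$ gives $P_{G_k}(u'x\le s)\to P(u'x\le s)$ for every unit vector $u$ and every real $s$. The Cramér–Wold device now gives $G_k\Rightarrow F$. ∎

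## 4. Concluding Remarks

Condition A says that the minimum is well separated. Convergence can be deduced from it in a few lines if one already has existence of the MVE and, for the estimator, a uniform law of large numbers over ellipsoids. That route leaves those two results to be proved, and Condition A to be derived from uniqueness. Lemma 3.1 proves the existence and makes the uniform law unnecessary.

The lemma also derives Condition A. Suppose that (3.2) holds but Condition A fails for some $\delta$. Then there are pairs $(a_k,S_k)$ at distance more than $\delta$ from $(\mu,\Sigma)$ that satisfy (3.3) and have $P(E(a_k,S_k))\ge1/2-2/k$. The last paragraph of the proof of Theorem 2.2 uses nothing else about these pairs. With $G_k=F$ it shows that they converge to $(\mu,\Sigma)$, a contradiction. Since (3.2) clearly implies Condition B, all three statements are equivalent at any density.

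The neighborhood in which the functional exists can be given explicitly. Suppose that $F$ has a density and $d(F,G)<\eta<1/2$. A bounded part of a hyperplane lies in ellipsoids of arbitrarily small volume. So (2.2), with $F$ and $G$ exchanged, shows that every hyperplane has $P_G$-probability at most $\eta$. By Lemma 3.1, $K(G,1/2)$ is compact, and $T(G)$ exists as in Theorem 2.1. The radius $1/2$ cannot be increased, because the equal mixture of $F$ and a point mass is within distance $1/2$ of $F$ and has no MVE.

Elliptic symmetry played no part in the argument. Its role is to help in verifying uniqueness, a separate question that Tatsuoka and Tyler (2000) study for wider classes of distributions. Like the theorem of He and Wang, our results give no rate of convergence. For rates under stronger assumptions, see Davies (1992).
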